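\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,cite}
\newtheorem{prop}{\bfseries Proposition}
\newtheorem{lemma}{\bfseries Lemma}
\newtheorem{defn}{\bfseries Definition}
\newtheorem{remark}{\bfseries Remark}
\newcommand{\V}{\mathcal V}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{\LARGE\bf Tight Time Bounds for the Deterministic Formation of Well-Conditioned Balanced and Bistochastic Digraphs in Anonymous Synchronous Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Many averaging and optimization schemes on directed networks need edge weights that are balanced or bistochastic. Charalambous and Hadjicostis showed that nodes which observe their incoming weights and set their outgoing weights can approach balance at a geometric rate. That rate can be exponentially small in the number of nodes $n$, and the limiting weights can differ by exponential factors. We determine how fast both problems can be solved by synchronous, deterministic, anonymous nodes that have memory and can weight each outgoing link separately. On every strongly connected digraph with $m$ edges and diameter $D$, and for a design parameter $1\le B\le n$, our algorithms reach an exact solution in $O(D\log(2n/D)+n/B)$ steps. The weights are the only means of communication and have $O(B\log n)$ bits. The final edge weights are within a factor $m-n+1$ of each other. In particular, $O(n)$ steps suffice for balancing with polynomially bounded integer weights and no global knowledge. Both terms are optimal in the worst case, up to constant factors. The first is necessary even with real weights. The second is necessary for algorithms of the same precision whose final edge weights are within a factor $n^2$ of each other.
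\end{abstract}

\section{Introduction}

When the agents of a network communicate over one-way links, the weights placed on those links determine what the network can compute. Linear consensus dynamics reach the average of the initial values when the weights are balanced (in continuous time) or form a primitive bistochastic matrix (in discrete time) \cite{OM}. Such weights are hard to choose locally, because a node hears nothing directly from the nodes to which it transmits.

Charalambous and Hadjicostis \cite{CH} proposed a linear iteration $w[k+1]=Pw[k]$ in which each node adapts its outgoing weights to its incoming ones. Their main result, \cite[Proposition~1]{CH}, is convergence to a balanced digraph at the geometric rate $-\ln\delta(P)$, where $\delta(P)$ is the second largest eigenvalue modulus of $P$. For bistochastic formation they obtain a geometric rate when an upper bound on $n$ is known.

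Several other approaches are available. A finite-time algorithm is given in \cite{GC}, and integer algorithms whose stated time bounds are polynomials of high degree appear in \cite{RCH,Rikos}. A linear rate for bistochastic scaling is proved in \cite{DH}, and asymptotic balancing with finite-rate messages in \cite{LMS}. The fastest methods use exact real arithmetic \cite{CRJH} or exchange descriptions of entire neighborhoods, called views \cite{BV,Vig}. The latter recover the network up to symmetry in $O(n)$ steps, using messages with polynomially many bits. For undirected port-numbered graphs, Hendrickx \cite{Hen} showed that views need only be compared to depth $O(D\log(2n/D))$, and this depth is tight \cite{DKP}. That lower bound does not apply to balancing, since unit weights already balance an undirected graph.

In this paper we replace geometric convergence by exact convergence in
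\begin{equation}\label{eq:T}
O\big(D\log(2n/D)+n/B\big)
\end{equation}
steps, using weights of $O(B\log n)$ bits. The final edge weights are within a factor $m-n+1$ of each other. For $B=1$ this is linear time with polynomially bounded integers. For $B=n$ and $D=O(\log n)$ it is $O(\log^2n)$ time. We also prove that \eqref{eq:T} is optimal in the worst case among deterministic anonymous algorithms of this precision whose final weights are within a factor $n^2$ of each other. The lower bound $D\log(2n/D)$ needs no restriction on precision or on the ratio of the weights. To the best of our knowledge, both the bound \eqref{eq:T} at this precision and its optimality are new. As in \cite{CH}, the nodes are synchronous and observe only their incoming weights. Unlike the iteration of \cite{CH}, our algorithms use memory, assign different weights to different outgoing links, and encode information in the transient weights.

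The algorithm shrinks a set of root nodes until a sparse description of the network, as seen from the roots, passes a local test. The principle that a detected asymmetry halves a class of indistinguishable nodes comes from \cite{Hen}. We also borrow pipelined flooding \cite{Top}, local synchronization \cite{Awe}, election by correcting prefixes \cite{CMRZ}, and the routing of surplus to deficit along paths \cite[Section~2.3]{Rikos}. The new ingredients are a description whose size is paid for by the decrease of the root set, and an accounting in which every slow broadcast produces a small root set. Our first lower bound hides a global parity, in the spirit of \cite{CFI}.

Section~\ref{sec:prelim} fixes notation and Section~\ref{sec:problem} states the problems. Sections~\ref{sec:bal} and~\ref{sec:bis} give the two algorithms. Section~\ref{sec:lower} proves the lower bounds, Section~\ref{sec:comp} makes a comparison with \cite{CH}, and Section~\ref{sec:concl} concludes.

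\section{Notation and Preliminaries}\label{sec:prelim}

Throughout, $\mathcal G(\V,\mathcal E)$ is a strongly connected digraph without self-loops, with $n\ge2$ nodes, $m$ edges (links) and diameter $D$. A collection of such digraphs can be treated one component at a time. The in-degree and out-degree of $v$ are $d^-(v)$ and $d^+(v)$. The link from $v_i$ to $v_j$ has weight $w_{ji}$, and the total in-weight and out-weight of $v_j$ are $S_j^-$ and $S_j^+$. For nonempty $X\subseteq\V$, let $e(X)=\max_v\dist(X,v)\le D$. We write $\log$ for $\log_2$.

\begin{defn}
Positive edge weights are \emph{balanced} if $S_j^-=S_j^+$ for all $j$. Together with self-weights $w_{jj}\ge0$, they are \emph{bistochastic} if in addition $w_{jj}+S_j^+=1$ for all $j$. Their \emph{spread} is the ratio of the largest edge weight to the smallest.
\end{defn}

Each node numbers its outgoing links, and separately its incoming links, in an arbitrary way. The \emph{letter} of the $i$th outgoing link of $v$ is $(i,d^-(v),d^+(v))$. A path spells a word of letters. No node has two outgoing links with the same letter.

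\begin{defn}
Let $X\subseteq\V$ be nonempty. The \emph{address} $a_X(v)$ is the lexicographically least word spelled by a shortest path from $X$ to $v$. The \emph{class} of an address $a$ is $C_a=\{v:a_X(v)=a\}$, so that $C_\emptyset=X$. An \emph{arc} is a triple $(a,p,a')$ such that at least one link with letter $p$ leads from $C_a$ to $C_{a'}$.
\end{defn}

\section{Problem Formulation}\label{sec:problem}

All nodes start at time $k=0$ and run the same deterministic algorithm synchronously. They have no identifiers, and our algorithms use no bound on $n$ or $D$. At time $k$, a node sets the weight of each outgoing link as a function of its degrees and of the weights on its incoming links at times $0,\dots,k-1$. There is no other communication. The algorithm \emph{settles in $T$ steps} if the weight matrix satisfies $W[k]=W^*$ for all $k\ge T$. As in \cite{CH}, the nodes need not detect that this has happened. We consider two problems.
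\begin{enumerate}
\item[(i)] Settle on a balanced $W^*$.
\item[(ii)] Settle on a bistochastic $W^*$, while keeping every $W[k]$ column stochastic.
\end{enumerate}

\section{Distributed algorithm for weight-balancing}\label{sec:bal}

\subsection{Description of the algorithm}

Fix an integer $B\ge1$, common to all nodes. A message is a sequence of $O(B)$ integers and marks. It is written in a self-delimiting binary code as a positive integer $q$, and is transmitted as the odd weight $2q+1$. A node with nothing to transmit is \emph{silent} and displays even weights, equal to $2$ by default. At time $0$ every link carries its own letter. All later messages are sent on all outgoing links. The algorithm uses two synchronous routines and an election mechanism. A set of nodes is always represented by each node knowing whether it belongs to the set.

\emph{Address$(X)$.} Every node learns its own address with respect to $X$ and the addresses of its in-neighbors. The routine is given in the proof of Lemma~\ref{lem:addr}.

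\emph{Collect$(R,N,h)$.} Every node builds a list of addresses with respect to $R$. Each step is divided into $B$ ticks. A node appends at most one entry per tick, and an entry appended at tick $t$ is visible to its out-neighbors from tick $t+B$. A list consists of \emph{blocks}, each written in consecutive ticks.
\begin{itemize}
\item The first block of $v$ consists of the prefixes of $a_R(v)$ in increasing length, from $\emptyset$ to $a_R(v)$.
\item At each later tick $t\le N+hB$ at which $v$ has no unfinished block and fewer than $N$ entries, it looks for an in-neighbor $u$ with a visible entry that is not on its own list. If there is none, $v$ is \emph{idle}. Otherwise $v$ picks such a $u$, takes the first such entry of $u$, and copies it and the rest of its block as a new block.
\item The new block carries the same arc as the block of $u$. If that is the first block of $u$, the new block carries $(a_R(u),p,a_R(v))$, where $p$ is the letter of the link from $u$ to $v$.
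\end{itemize}
A node halts once tick $N+hB$ has passed and its last block is finished. The list of a node in $R$ defines a directed multigraph $H$. Its vertices are the listed addresses. Its arcs are those carried by the blocks, together with $(a,p,ap)$ for every listed address $ap$. A node $v$ \emph{rejects} an arc $(a,p,a')$ of $H$ if $a_R(v)=a'$ but $v$ has no incoming link with letter $p$ from $C_a$.

\emph{Elections.} Nodes propose sequences of integers, each terminated by an end mark. A node with no proposal uses a default that is larger than all the others. The \emph{result} is the lexicographically least proposal, and the \emph{winners} are the nodes that proposed it.

\begin{algorithm}
\caption{Weight balancing by shrinking a root set}\label{alg:1}
\textbf{Input:} A strongly connected digraph and the parameter $B$.\\
\textbf{Initialization:} $Y=Z=F=\V$ and $K=\ell=1$.\\
\textbf{Iteration:} Repeat the following \emph{phase}.\\
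1) Put $X_1=Y$ and run Address$(Y)$. Each $v\in Z$ proposes $(d^-(v),d^+(v),a_Y(v))$. Let $R$ be the set of winners.\\
2) Put $h=2(\ell+\lceil K/B\rceil)$. Run Address$(R)$ and Collect$(R,2K,h)$. Each node of $R$ proposes its list. Let $X_2$ be the set of winners and $H$ the multigraph of the winning list.\\
3) Each node proposes the index of the first arc of $H$ that it rejects. If it rejects none, it proposes \textsc{accept} if its address is in $H$, and \textsc{missing} otherwise. Indices precede \textsc{missing}, which precedes \textsc{accept}. Let $X_3$ be the set of winners. Apply the first case that holds.\\
\hspace*{1em}(a) The result is \textsc{accept}: stop, and when silent display twice the weights of Lemma~\ref{lem:test}(iii).\\
\hspace*{1em}(b) The result is an arc $(a,p,a')$: set $Y=X_3$ and $Z=C_{a'}\setminus X_3$, and double $K$.\\
\hspace*{1em}(c) $H$ has at least $2K$ vertices: set $Y=Z=R$ and double $K$.\\
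\hspace*{1em}(d) Otherwise, change nothing.\\
4) Run Address$(X)$ for each of the five sets $X=X_1,X_2,X_3,R,F$. Each node $v$ proposes the least of its five sequences $(-|a_X(v)|,\text{index of }X,a_X(v))$. Replace $F$ by the set of winners. With $a$ the winning address, put $\lambda=|a|+1$ and replace $\ell$ by $\max\{\ell,\lambda\}$. If $\lambda>K$, set $K=\lambda$ and $Y=Z=F$.
\end{algorithm}

Algorithm~\ref{alg:1} is a sequence of \emph{stages}, each consisting of one routine (possibly empty) followed by one election. Where no election is specified, all nodes make the same proposal. In the \emph{ideal execution}, all nodes start each stage together and know all earlier results. In reality a node cannot tell when an election is over, so it proceeds on provisional results, as follows.

Proposals are cut into packets of $B$ symbols. Each node keeps a \emph{log}. For each stage in turn, the log contains the messages that the node has sent in the routine, a mark when it halts, and then its \emph{guess} of the result. A guess is a sequence of packets, initially empty, and is \emph{complete} if it contains the end mark. Incomplete guesses are padded with $+\infty$ in comparisons.

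In one time step, a node may delete a suffix of its log and append one message or packet. It transmits the position and the new item, so that its out-neighbors hold copies of its log. An in-neighbor is \emph{consistent at stage $s$} if the two logs contain the same complete guesses for all stages before $s$. At each time step, a node finds the smallest $s$ for which its earlier guesses are complete and one of the following moves is possible, and makes that move.
\begin{enumerate}
\item[M1.] The node has not halted in the routine of stage $s$, and every in-neighbor is consistent at stage $s$ and has logged the preceding step (if any) or halted. The node executes its next step, logging a blank if it has nothing to send.
\item[M2.] The node has halted in that routine. Let $z$ be the least of its proposal, its guess, and the stage-$s$ guesses of its in-neighbors that are consistent at stage $s$. If $z$ differs from its guess, it replaces the guess by the shortest prefix of $z$ (in packets) that is not a prefix of the guess, and discards all later stages.
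\end{enumerate}
If no move is possible, the node is silent. If provisional data make an instruction undefined, that instruction is not executed, and default weights are used when silent.

\begin{prop}\label{prop:main}
Let $1\le B\le n$. In the model of Section~\ref{sec:problem}, Algorithm~\ref{alg:1} settles on balanced weights in $O(D\log(2n/D)+n/B)$ steps on every strongly connected digraph. At all times the weights are positive integers with $O(B\log n)$ bits. The final weights lie between $2$ and $2(m-n+1)$.
\end{prop}

\subsection{Analysis of the algorithm}

The first three lemmas concern the ideal execution. The fourth shows that the real execution reproduces it.

\begin{lemma}\label{lem:addr}
Let $X\subseteq\V$ be nonempty.
(i) A node with address $ap$ has an incoming link with letter $p$ from $C_a$.
(ii) Every address $a$ satisfies $|C_a|\le\min\{|X|,\,n/(|a|+1)\}$.
(iii) Address$(X)$ can be carried out so that every node halts within $2e(X)+3$ steps.
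\end{lemma}

\begin{IEEEproof}
(i) Take a shortest path from $X$ to the node that spells $ap$. Its penultimate node is at distance $|a|$ from $X$. It has address $a$, since a smaller address would give the last node an address smaller than $ap$.

(ii) A node has at most one outgoing link with letter $p$, so (i) gives $|C_{ap}|\le|C_a|$. The $|a|+1$ prefixes of $a$ therefore have disjoint classes of size at least $|C_a|$, and one of these classes is $X$.

(iii) Nodes of $X$ send a start mark at step $1$, and other nodes relay it when they first hear it. A node at distance $d\ge1$ thus sends it at step $d+1$, and knows which of its in-neighbors are at distance $d-1$. Its address is the least of the words $a_X(u)p$ over these in-neighbors $u$, where $p$ is the letter of the link from $u$. Let a node at distance $d$ send the $j$th letter of its address at step $d+1+j$, followed by an end mark at step $2d+2$. By induction on $d$, at step $d+1+j$ it knows the first $j$ letters of each competing word, and hence of the least one. A node halts when it has sent its end mark and received those of its in-neighbors.
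\end{IEEEproof}

\begin{lemma}\label{lem:collect}
(i) Collect$(R,N,h)$ is well defined and takes $O(h+N/B+e(R)+1)$ steps. Every list has at most $N+e(R)$ entries, each described by $O(1)$ integers.
(ii) The multigraph $H$ of every node of $R$ is strongly connected.
(iii) If the final list of $v$ has fewer than $N$ entries, it contains $a_R(u)$ whenever $\dist(u,v)\le h$.
\end{lemma}

\begin{IEEEproof}
We show by induction on the ticks that three properties hold. Every list consists of distinct addresses and is closed under prefixes. Within a block, each entry extends the preceding one by a letter. Every finished block but the first carries an arc from its last entry to an entry of an earlier block.

First blocks satisfy these properties by Lemma~\ref{lem:addr}(i). Suppose that $v$ starts copying from $u$ at the entry $a$. All entries preceding $a$ in the list of $u$ are already on the list of $v$. They include the proper prefixes of $a$ and, unless $a$ is in the first block of $u$, the target of the arc of its block. In the remaining case the target is $a_R(v)$, which is in the first block of $v$. Since $a$ is missing from a prefix-closed list, so are its extensions, and hence all copied entries are new. Each is visible when needed, because $u$ writes its block in consecutive ticks. This completes the induction.

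A nonempty entry is described by its last letter and the position of its longest proper prefix. The last entry of a block also carries a flag, and the letter and target position of the arc. A block has at most $e(R)+1$ entries and is started only when the list has fewer than $N$. This proves (i).

In $H$, the vertex $\emptyset$ reaches every address through its prefixes. Every address outside the first block reaches the end of its block, and from there an earlier block. For a node of $R$ the first block consists of $\emptyset$ alone. This proves (ii).

For (iii), let $L_v(t)$ be the list of $v$ after tick $t$, empty for $t\le0$. We claim that, for $t\le N+hB$ and $d=\dist(u,v)$,
\[
|L_v(t)|<N\ \text{ and }\ a_R(u)\notin L_v(t)\quad\Longrightarrow\quad |L_v(t)|\ge t-dB .
\]
The claim is trivial for $t\le0$. Otherwise use induction on $d$. If $v$ has never been idle, then $|L_v(t)|=t$. This covers $d=0$, where $v$ is still writing its first block. In the other case let $s\le t$ be the last idle tick, and let $v'$ precede $v$ on a shortest path from $u$. Then $L_{v'}(s-B)\subseteq L_v(s)$, so the induction hypothesis applies to $v'$ and gives $|L_v(s)|\ge s-dB$. Since $v$ appends an entry at each of the next $t-s$ ticks, the claim follows. Taking $t=N+hB$ proves (iii).
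\end{IEEEproof}

\begin{lemma}\label{lem:test}
Consider Step 3 of a phase.
(i) In case (b), the new sets $Y$ and $Z$ are nonempty and $\min\{|Y|,|Z|\}\le|R|/2$.
(ii) If no arc is rejected, every vertex $a$ of $H$ has $|C_a|=|R|$.
(iii) In case (a), the nodes can compute, without further communication, balanced positive integer weights with $S_j^+\le m-n+1$ for all $j$. They can also compute $\max_jS_j^+$.
\end{lemma}

\begin{IEEEproof}
(i) The winners are exactly the nodes that reject the winning arc. Some link realizes this arc, and its head does not reject it. Thus $Y$ and $Z$ split $C_{a'}$ into two nonempty parts, and $|C_{a'}|\le|R|$ by Lemma~\ref{lem:addr}.

(ii) If $(a,p,a')$ is not rejected, every node of $C_{a'}$ receives a link with letter $p$ from $C_a$. These links have distinct tails, so $|C_{a'}|\le|C_a|$. Since $H$ is strongly connected, all its classes have size $|C_\emptyset|=|R|$. It follows that, for every arc $(a,p,a')$ of $H$, the links with letter $p$ leaving $C_a$ form a bijection from $C_a$ onto $C_{a'}$.

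(iii) The classes of $H$ now partition $\V$. All nodes in a class $C_a$ have the same degrees $d_a^\pm$, and these are known to everyone. For $a=\emptyset$ they are part of the result of Step 1. For $a\neq\emptyset$ they are recorded in the letter of any arc leaving $a$, since every node of $C_a$ has a link with that letter.

Put $x_a=d_a^--d_a^+$. Then $|R|\sum_ax_a=0$. By a fixed rule, all nodes choose the same family of simple paths in $H$, with $\max\{x_a,0\}$ paths starting and $\max\{-x_a,0\}$ paths ending at each vertex $a$. Let $f(a,p,a')$ be the number of paths that use an arc. Each node of $C_a$ gives weight $1+f(a,p,a')$ to its link with letter $p$. Links that correspond to no arc of $H$ get weight $1$.

By the bijections in (ii), a node $v_j\in C_a$ has exactly one incoming link for each arc entering $a$, and exactly one outgoing link for each arc leaving $a$. Hence $S_j^+-S_j^-=d_a^+-d_a^-+x_a=0$. The value $S_j^+$ depends only on $a$ and can be computed by every node. A simple path enters $a$ at most once, and only if it starts elsewhere. Therefore
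\[
S_j^-\le d_a^-+\sum_{b\ne a}\max\{x_b,0\}\le1+\sum_b(d_b^--1)=1+\frac{m-n}{|R|},
\]
which is at most $m-n+1$.
\end{IEEEproof}

\begin{lemma}\label{lem:exec}
Suppose that in stage $s$ of the ideal execution the routine takes $t_s$ steps, the result has $r_s$ packets, and the set of winners is $U_s$. In the real execution, all nodes permanently hold the ideal results and local data of stages $1,\dots,s$ from time $T_s=\sum_{i\le s}(t_i+r_i+e(U_i)+1)$ on.
\end{lemma}

\begin{IEEEproof}
We use induction on $s$, together with the following assertion. At any time, a node whose guesses for stages $1,\dots,s$ are the ideal results has the ideal data for these stages, and never again moves in them.

Assume both statements for $s-1$, and consider a node holding the first $s-1$ ideal results. In stage $s$ it reads only from nodes that hold the same results. By M1 its routine follows the ideal execution, and by M2 its guess is always a prefix of an ideal proposal. Such a prefix is never smaller than the ideal result $z^*$, and M2 only decreases a guess. Hence a guess that begins with the first $j$ packets of $z^*$ does so forever. In particular the guess $z^*$ is never changed, which proves the assertion for $s$.

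After time $T_{s-1}$, stage $s$ has priority at every node. By M1, every node has halted or executed $j$ steps of the routine by time $T_{s-1}+j$. All have therefore halted by $T'=T_{s-1}+t_s+1$. We claim that a node at distance $d$ from $U_s$ has the first $j$ packets of $z^*$ by time $T'+d+j$. This is trivial for $j=0$. For $j\ge1$, by induction on $d+j$, the node has $j-1$ of them one step earlier. At that time it is either a winner or has an in-neighbor with $j$ of them. So M2 supplies the $j$th packet if it is still absent. Taking $j=r_s$ finishes the proof.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:main}]
\emph{Invariant.} At the start of each phase, $Y$, $Z$ and $F$ are nonempty and
\begin{equation}\label{eq:inv}
\min\{|Y|,|Z|\}\le n/K,\qquad \ell\le\min\{K,D+1\}.
\end{equation}
This holds initially. The set $R$ lies in $Z$ and in a single class with respect to $Y$, so $|R|\le n/K$ by Lemma~\ref{lem:addr}(ii). Cases (b) and (c) preserve \eqref{eq:inv} by Lemma~\ref{lem:test}(i) and (ii), respectively. In Step 4 the new set $F$ is the class of an address of length $\lambda-1\le D$. Thus $|F|\le n/\lambda$, and \eqref{eq:inv} is preserved again. In particular $K\le n$ throughout. Note also that $\lambda-1$ is the largest value of $e(X)$ over the five sets of Step 4.

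\emph{Progress.} Let $g_i$ be the value of $\ell+\lceil K/B\rceil$ at the start of phase $i$. This sequence is nondecreasing. Phases of types (b) and (c) at least double $K$, so there are at most $\log n$ of them. The $j$th of them, counted from the last, starts with $K\le n2^{-j}$. Since $\ell+\lceil K/B\rceil\le2\ell+K/B$, the sum of $g_i$ over these phases is at most
\[
\sum_{j\ge1}\Big(2\min\{D+1,n2^{-j}\}+\frac{n2^{-j}}{B}\Big)=O\Big(D\log\frac{2n}{D}+\frac nB\Big).
\]
In a phase of type (d), $X_3$ is the set of nodes whose addresses are missing from $H$, and the winning list has fewer than $2K$ entries. For $v\in X_2$, Lemma~\ref{lem:collect}(iii) gives $\dist(X_3,v)>h=2g_i$. Hence $2g_i<e(X_3)\le D$, and Step 4 makes $g_{i+1}>2g_i$. The sum of $g_i$ over phases of type (d) is therefore at most $D$. It follows that some phase $I$ has type (a). As $g_I=O(D+n/B)$, the whole sum $\sum_{i\le I}g_i$ is bounded by \eqref{eq:T}.

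\emph{Time.} A phase has a bounded number of stages. By Lemmas~\ref{lem:addr} and~\ref{lem:collect}, phase $i$ contributes $O(g_i+E_i)$ to the sum in Lemma~\ref{lem:exec}. Here $E_i$ is the largest value of $e(X)$ over $X_1,X_2,X_3,R$ and the old and new sets $F$. The first five of these sets are measured in Step 4 of phase $i$, and the sixth in Step 4 of phase $i+1$. So $E_i\le g_{i+2}$ for $i\le I-2$, while $E_i\le D$ in the last two phases. The total time is thus bounded by \eqref{eq:T}. Afterwards no move is possible, all nodes are silent, and the weights are twice those of Lemma~\ref{lem:test}(iii).

\emph{Precision.} The bound \eqref{eq:T} is $O(n)$. Every transmitted integer, including those sent on provisional data, is a constant, a component of a letter, or (up to sign) a position or a length in data built up at a rate of $O(B)$ symbols per step. Its absolute value is therefore $O(nB)=O(n^2)$, and a message has $O(B\log n)$ bits. Silent weights computed from a provisional $H$ are at most a constant times $n$ times the number of its vertices, so they too are polynomially bounded.
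\end{IEEEproof}

\subsection{Illustrative Example}

Take the digraph used in \cite{CH,GC}, with links $v_1\to v_2\to v_3\to v_4\to v_1$ and $v_3\to v_1$. The least degree pair is $(1,1)$, so the first phase has $R=\{v_2,v_4\}$, and $v_1$ and $v_3$ share an address. The two roots list different arcs from this address to $\emptyset$, because $v_1$ and $v_3$ have different degrees. Whichever list wins, the other root rejects its arc. Step 4 then finds $e(\{v_4\})=3$, and sets $K=4$ and $Y=Z=\{v_3\}$.

In the second phase all classes are singletons and every node accepts. One unit is routed from the surplus at $v_1$ to the deficit at $v_3$. The final weights are $4$ on $v_1\to v_2$ and $v_2\to v_3$, and $2$ on the other links.

\section{Distributed algorithm for bistochastic matrix formation}\label{sec:bis}

The second algorithm performs the same computation and changes only its representation by weights.

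\begin{algorithm}
\caption{Bistochastic matrix formation by shrinking a root set}\label{alg:2}
\textbf{Input:} A strongly connected digraph and the parameter $B$.\\
\textbf{Iteration:} Each node $v_j$ runs Algorithm~\ref{alg:1} with the following changes.\\
1) It appends $d^+(v_j)$ to each message, so that the code satisfies $q\ge d^+(v_j)$, and transmits the message as the weight $1/(2q+1)$.\\
2) When silent after case (a), it displays the weights of Lemma~\ref{lem:test}(iii) divided by $M$, the least power of two that is at least twice their largest total out-weight.\\
3) When silent otherwise, or if provisional data make those weights undefined or their sum larger than $1/2$, it displays $2^{-\lceil\log(2d^+(v_j))\rceil}$ on each outgoing link.\\
4) At all times it sets $w_{jj}[k]=1-S_j^+[k]$.
\end{algorithm}

\begin{prop}\label{prop:bis}
Let $1\le B\le n$. In the model of Section~\ref{sec:problem}, Algorithm~\ref{alg:2} settles on a bistochastic $W^*$ in $O(D\log(2n/D)+n/B)$ steps on every strongly connected digraph. Every $W[k]$ is column stochastic, and its entries are rationals with $O(B\log n)$ bits. The self-weights of $W^*$ are at least $1/2$. Its edge weights exceed $1/(4m)$ and have spread at most $m-n+1$.
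\end{prop}

\begin{IEEEproof}
Silent weights are dyadic rationals and message weights are not, so all messages can be recognized and decoded. The logs therefore evolve as in Algorithm~\ref{alg:1}, which gives the bounds on time and precision. In every case $S_j^+[k]\le1/2$, so $W[k]$ is column stochastic with diagonal entries at least $1/2$. In the end all nodes use the same $M$, and $M<4(m-n+1)$ by Lemma~\ref{lem:test}(iii). Dividing by a common constant preserves balance and spread, so the rows of $W^*$ also sum to one.
\end{IEEEproof}

\begin{remark}
The matrix $W^*$ mixes in polynomial time. For $y$ with zero sum,
\[
\|y\|_2^2-\|W^*y\|_2^2=\sum_l\sum_{i<j}w^*_{li}w^*_{lj}(y_i-y_j)^2\ge\frac1{8m}\sum_{v_i\to v_l}(y_i-y_l)^2\ge\frac{\|y\|_2^2}{8mnD}.
\]
The last step applies the Cauchy--Schwarz inequality along a shortest path from a largest entry of $y$ to a smallest. Column stochastic matrices preserve sums and do not increase the $1$-norm. Hence, if a consensus iteration $y[k+1]=W[k]y[k]$ runs alongside Algorithm~\ref{alg:2}, which settles at time $T$, its Euclidean distance from average consensus at time $k\ge T$ is at most $\|y[0]\|_1e^{-(k-T)/(16mnD)}$.
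\end{remark}

\section{Lower bounds}\label{sec:lower}

The edge weights of a bistochastic matrix are balanced, so both bounds below apply to both problems.

\subsection{The cost of anonymity}

\begin{prop}\label{prop:lb1}
Let $n\ge2^{18}$ and $14\le D\le n$. There is a strongly connected digraph with numbered links, at most $n$ nodes and diameter at most $D$, on which every deterministic anonymous algorithm needs $\Omega(D\log(2n/D))$ steps to produce balanced weights. This holds even if the weights are arbitrary reals and the algorithm is designed for this digraph.
\end{prop}

\begin{IEEEproof}
\emph{Construction.} For $r\ge1$ we define a multigraph $\Gamma$ on the words $y=(y_0,\dots,y_r)\in\{0,1\}\times\{0,1,2\}^r$. The parity of a word is the parity of its sum. Consider the following maps.
\begin{itemize}
\item A \emph{layer} selects either all pairs $(i,i+1)$ with $i$ even or all those with $i$ odd, where $0\le i<r$. To each selected pair of coordinates it applies some permutation of their joint values that preserves the parity of their sum. Different pairs may use different permutations.
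\item The \emph{switch} $\sigma$ exchanges the values $0$ and $1$ of $y_r$.
\item The bijection $\theta:\{y_0=0\}\to\{y_0=1\}$ sets $y_0=1$, and exchanges $0$ and $1$ in the first of $y_1,\dots,y_r$ that differs from $2$, if there is one.
\end{itemize}
Number all these maps, with $\theta$ last. For each map $\pi$ and each $y$ in its domain, $\Gamma$ has a link $y\to\pi(y)$ that bears the number of $\pi$ at both ends. The degrees of $y$ depend only on $y_0$. A pair of coordinates admits at most $5!\,4!=2880$ permutations, so $\Gamma$ has at most $2\cdot3^r(2\cdot2880^r+2)\le2^{17r}$ links.

Two layers take any word $y$ to any word $y'$ of the same parity. To see this, put $c_i=\sum_{j\le i}(y_j+y_j')\bmod2$, so that $c_{-1}=c_r=0$. First for even $i$ and then for odd $i$, change the parities of both coordinates $i$ and $i+1$ exactly when $c_i=1$. The parity of coordinate $i$ changes in total by $c_{i-1}+c_i\equiv y_i+y_i'$, so the last layer that acts on it can give it the value $y_i'$. Both parity classes contain words with $y_r\ne2$, and $\sigma$ changes the parity of such words. Hence $\Gamma$ has diameter at most $5$.

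Replace every link by a path of $L\ge2$ edges. This gives a digraph $\mathcal G$ without self-loops or parallel edges, with at most $2^{17r}L$ nodes and diameter at most $7L$.

\emph{Indistinguishability.} Let $0\le j<r$. We claim that two words that agree in coordinates $0,\dots,j$ put equal weights on equally numbered outgoing links at all times $k<(j+1)L$.

All interior nodes of the paths have degrees $(1,1)$ and run the same algorithm. So the weights set by $y$ at time $k$ are determined by $y_0$ and by the weights that each word $\pi^{-1}(y)$ put on its link $\pi$ up to time $k-L$. This proves the claim for $j=0$. Now let $j\ge1$. If $y$ and $y'$ agree in coordinates $0,\dots,j$, then $\pi^{-1}(y)$ and $\pi^{-1}(y')$ are defined for the same maps $\pi$, and they agree in coordinates $0,\dots,j-1$. The claim follows by induction. In particular, $y$ and $\sigma(y)$ set the same weights at all times $k<rL$.

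\emph{Imbalance.} Suppose that $W[k]$ is balanced for some $k<rL$. The weight is then constant along each path, and we obtain balanced positive weights on $\Gamma$. The net flow from even words to odd words must be zero. Layers preserve parity. The links of $\sigma$ that change parity come in opposite pairs $y\to\sigma(y)$ and $\sigma(y)\to y$, which have equal weights by the claim. Exactly one link of $\theta$ changes parity, namely $(0,2,\dots,2)\to(1,2,\dots,2)$. The net flow equals the weight of this link, which is positive. This is a contradiction.

Finally, take $L=\lfloor\min\{D/7,\,2^{-17}n\}\rfloor\ge2$ and $r=\lfloor\frac1{17}\log(n/L)\rfloor\ge1$. Then $\mathcal G$ has at most $n$ nodes and diameter at most $D$. Moreover $L\ge2^{-18}D$ and $r\ge\frac1{34}\log(2n/D)$.
\end{IEEEproof}

\subsection{The cost of finite precision}

\begin{prop}\label{prop:lb2}
Fix an integer $c\ge2$. Suppose that, on all strongly connected digraphs with $n$ nodes and diameter at most $c+4$, a deterministic algorithm takes its weights from a fixed set of at most $2^b$ values and settles in $T$ steps on balanced weights of spread at most $n^c$. Then $T=\Omega(n\log n/b)$ as $n\to\infty$.
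\end{prop}

\begin{IEEEproof}
Put $L=c+1$, $J=\lfloor n/(2L)\rfloor$ and $\Delta=n-JL-1\ge n/2-1$. The digraph consists of two nodes $s$ and $t$, a set of $\Delta-1$ relay nodes, and $J$ directed chains of $L$ nodes each. Node $s$ has a link to the first node of each chain, and the last node of each chain has a link to $t$. Every chain node has a link to every relay, every relay has a link to $t$, and $t$ has a link to $s$. There are $n$ nodes. Every node reaches $s$ within $3$ links, and $s$ reaches every node within $L$ links, so the diameter is at most $c+4$.

A chain node has $\Delta$ outgoing links. Exactly one of them, its \emph{forward} link, does not lead to a relay. Choose the number of each forward link freely, and number all remaining links by a fixed rule. This gives $\Delta^{LJ}$ instances.

Fix the weights on the link $t\to s$ at times $0,\dots,T-1$, and consider the instances that produce them. These weights determine the behavior of $s$ up to time $T$. Fix also a chain, and let $\mathcal P\subseteq\{1,\dots,\Delta\}^L$ be the set of its sequences of forward numbers in these instances. Each chain node has a single incoming link. So the weight at time $T$ of the $i$th forward link depends only on the first $i$ forward numbers $u$. Call it $\omega(u)$, and let $\omega(\emptyset)$ be the weight of the link from $s$ to the chain.

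For $|u|<L$, the prefix $u$ also determines all the outgoing weights of the next chain node. That node is balanced, so $\omega(u)\ge\sum_p\omega(up)$, where the sum is over the extensions $up$ that occur. Therefore $\sum_{u\in\mathcal P}\omega(u)\le\omega(\emptyset)$. The bound on the spread makes each term at least $\omega(\emptyset)/n^c$, and so $|\mathcal P|\le n^c$.

There are at most $2^{bT}$ choices for the weights on $t\to s$. Hence $\Delta^{LJ}\le2^{bT}n^{cJ}$, that is, $bT\ge J\big((c+1)\log\Delta-c\log n\big)=\Omega(n\log n)$.
\end{IEEEproof}

\begin{remark}
Let $n$ be large, $14\le D\le n$ and $1\le B\le n$. Consider algorithms in the model of Section~\ref{sec:problem} with weights of $O(B\log n)$ bits and final spread at most $n^2$. Propositions~\ref{prop:main}--\ref{prop:lb2}, with $c=2$, show that for both problems the optimal worst-case settling time over digraphs with at most $n$ nodes and diameter at most $D$ is
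\[
\Theta\big(D\log(2n/D)+n/B\big).
\]
Here we use that $D\log(2n/D)$ is within a constant factor of $D(1+\ln(n/D))$, which is nondecreasing in both $n$ and $D\le n$.
\end{remark}

\section{Comparisons}\label{sec:comp}

The improvement over \cite[Proposition~1]{CH} can be exponential in both time and spread. Let $n=2h$ with $h\ge8$, and take two chains $u_1\to\dots\to u_h$ and $u_1'\to\dots\to u_h'$. Add the links $u_j\to u_1$ and $u_j'\to u_1'$ for $2\le j<h$, and the links $u_h\to u_1'$ and $u_h'\to u_1$.

Let $Q$ be the column stochastic matrix of the uniform random walk on this digraph, and put $\eta=2^{2-h}$. Substituting a vector that takes opposite values on the two chains shows that $\mu$ is an eigenvalue of $Q$ whenever
\[
\sum_{j=2}^{h-1}2^{1-j}\mu^{-j}-\eta\mu^{-h}=1 .
\]
At $\mu=1$ the left side equals $1-2\eta$. At $\mu=1/(1+2\eta)$ it is at least $(1-\eta)(1+4\eta)-2\eta>1$. So $Q$ has an eigenvalue $\mu$ strictly between these two values. With any common step size $\beta\in(0,1)$, the matrix $P$ of \cite{CH} is similar to $(1-\beta)I+\beta Q$, and thus has an eigenvalue in $[\mu,1)$. Its rate satisfies $-\ln\delta(P)\le2\eta=2^{3-n/2}$.

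The iteration of \cite{CH} also keeps the outgoing weights of each node equal. Its limiting weights therefore halve at each of $u_2,\dots,u_{h-1}$, and have spread at least $2^{n/2-2}$. On the same digraph, Algorithm~\ref{alg:1} with $B=1$ is exactly balanced after $O(n)$ steps, with spread at most $m-n+1=n-3$.

\section{Conclusions and Future Directions}\label{sec:concl}

For synchronous deterministic anonymous nodes, we have determined up to constant factors the worst-case time needed to form balanced or bistochastic weights of spread at most $n^2$, in terms of the size, the diameter and the precision. It remains open whether this time can be attained by nodes that store only their current weights, and whether the term $n/B$ is necessary when the spread is unrestricted. Our algorithms rely on exact observation of the weights on a fixed digraph, so noisy links and changing topologies are further directions.

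\end{document}
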